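\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Gm}{\mathbf{\Gamma}}
\newcommand{\Sm}{\mathbf{\Sigma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\yt}{\mathbf{y}^*}
\newcommand{\yh}{\hat{\mathbf{y}}}
\newcommand{\xb}{\bar{x}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Detecting Labels in Structured Prediction:\\ An Exact Criterion and a Near-Optimal Efficient Test on Every Graph}}
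\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured prediction infers many labels at once from noisy evidence about pairs of them.
We determine, for an arbitrary graph, when such evidence can be distinguished from pure noise.
Consider the edge-flip model of~\cite{grsy} with flip probability $p$ bounded away from zero, and let $Z$ be the sum of $(1-2p)^{2|C|}$ over the simple cycles $C$ of the graph.
We prove that detection with vanishing error is possible if and only if $Z\to\infty$, and that no test beats guessing if and only if $Z\to0$.
The criterion loses no factor in the noise level, and it needs no assumption on degrees, girth or expansion.
We also prove that there is no computational gap: for every fixed $\epsilon>0$, a polynomial-time test comes within $\epsilon$ of the optimal error on every graph.
Both results hold for general edge-dependent channels, including two-community block models and sign-spiked Wigner matrices with arbitrary variance profiles.
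We give equivalent forms of the criterion in terms of percolation and of the determinant of a Bethe Hessian.
The main tool is a new tail bound on the length of non-backtracking loops in a weighted graph.
\end{abstract}

\section{Introduction}

Many prediction tasks assign labels to the nodes of a graph using observations attached to its edges.
Globerson et al.~\cite{grsy} proposed a model that isolates the role of the graph.
Each node has a hidden sign, and each edge reports the product of the signs at its ends, flipped with probability $p$.
Recovery guarantees are known for planar graphs~\cite{grsy}, for graphs with suitable tree decompositions~\cite{frs}, and for expanders~\cite{abbs,bh}.
Recently, Zheng and Honorio~\cite{zh} analyzed the principal eigenvector of the signed adjacency matrix, seeking guarantees that can be stated for any graph.
Their conditions involve the eigengap and the maximum degree, and are not necessary conditions.

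This raises a basic question: which feature of a graph decides whether the labels leave a visible trace in the data?
The question also arises in applications.
For instance, \cite{zh} assess a labeling of a real signed network by how well it agrees with the edge signs.
To interpret such a fit, one needs to know when signs generated from labels can be told apart from random signs on the same network.

This \emph{detection} problem is well understood for random and complete graphs.
There, cycle counts and second moments give sharp answers for block models~\cite{mns,lmx,ban} and for the Sherrington--Kirkpatrick model~\cite{alr}; see~\cite{ekj} for spiked Wigner matrices and~\cite{sklz} for spectral methods in the edge-flip model.
The inhomogeneous results we know of need additional structure, such as degree-corrected block models~\cite{jkl}, block or kernel variance profiles~\cite{gkkz}, or isotropic or block noise with at least polylogarithmic degrees~\cite{bcsv}.
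To our knowledge, no exact criterion was known for arbitrary graphs, even with unlimited computation.

We make three contributions.
First, we show that one number, the weighted count $Z$ of simple cycles, decides detection on every graph (Theorem~\ref{thm:criterion}).
Second, we give a polynomial-time approximation scheme for the optimal test on every graph (Theorem~\ref{thm:algorithm}).
Third, we describe the graphs with bounded $Z$ spectrally (Theorem~\ref{thm:structure}).
Among the consequences, the labels are detectable on every large regular graph \emph{at} the Kesten--Stigum threshold, and no estimator has a nontrivial angle guarantee at high noise unless $Z$ diverges.

That bounded $Z$ prevents reliable detection follows from the classical second moment computation~\cite{alr,mns}.
The converse is the difficult direction.
A priori, $Z$ could be large only because of very long, heavily overlapping cycles, which would be useless statistically and impossible to enumerate.
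We show that this cannot happen in an undirected graph.

\section{Preliminaries}

This section fixes notation and defines the testing problem.

\subsection{Notation}

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and adjacency matrix $\E$, with eigenvalues $\lambda_i(\E)$.
The angle between two vectors is denoted by $\theta(\cdot,\cdot)$.
Edges carry weights $0<x_e\le\xb$, where $\xb<1$ is fixed throughout.
All constants may depend on $\xb$.
We write $a\lesssim_K b$ if $a\le cb$ for a constant $c$ depending only on $\xb$ and the subscripts.

For an edge set or a walk $F$, let $x(F)$ be the product of its weights, with multiplicity.
A \emph{cycle} is a simple cycle, viewed as an edge set.
The \emph{cycle sum} is
\[
Z(\x)=\sum_{C\text{ cycle}}x(C).
\]
For $\z\in(0,1]^V$, the rescaled weights $\z\cdot\x$ are $z_uz_vx_{uv}$.

All \emph{walks} in this paper are non-backtracking: consecutive edges are distinct.
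Walks with no edges are allowed.
Let $\Gamma_{uv}$ be the total weight of the walks from $u$ to $v$.
A \emph{loop} is a closed walk whose first and last edges differ, so it has a root and a direction.
Define the measure $\nu(W)=x(W)/|W|$ on loops, where $|W|$ is the number of steps.
A sum over $a\in W$ runs over the $|W|$ positions of $W$, and for every $\phi\ge0$,
\begin{equation}\label{eq:reroot}
\int\sum_{a\in W}\phi(W\text{ re-rooted at }a)\,d\nu=\sum_Wx(W)\phi(W).
\end{equation}
The rotations of $W$ have total mass at most $x(W)$.
The loops that go once around a cycle $C$ have total mass $2x(C)$; we call these loops \emph{simple}.
The \emph{influence} $I(v)$ is the total weight of the loops rooted at $v$.
By~\eqref{eq:reroot}, $I(v)=\int n_v\,d\nu$, where $n_v(W)$ counts the visits to $v$.

Let $\B$ be the matrix on directed edges with $B_{(u,v),(v,w)}=x_{vw}$ for $w\ne u$, and zeros elsewhere.
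The \emph{loop mass} $M(\x)=\sum_{k\ge1}\tr(\B^k)/k$ is the total mass of $\nu$.
It is finite exactly when $\B$ has spectral radius below one.
In that case, by Lemma~\ref{lem:ihara},
\begin{equation}\label{eq:bethe}
M(\x)=-\log\det\Hm-\sum_{e}\log(1-x_e^2),
\qquad
H_{uv}=\frac{-x_{uv}}{1-x_{uv}^2},
\quad
H_{uu}=1+\sum_{v}\frac{x_{uv}^2}{1-x_{uv}^2},
\end{equation}
where $x_{uv}=0$ for non-edges. The matrix $\Hm$ is the \emph{Bethe Hessian}.

\subsection{Detection in Structured Prediction}

The labels $\yt\in\{-1,+1\}^n$ are uniformly random.
Each edge $e=uv$ has two known observation laws $P_e^+$ and $P_e^-$.
Under the planted law $\Prob$, the observations are independent given $\yt$, and edge $e$ uses the law indexed by the sign of $y_u^*y_v^*$.
Under the null law $\Q$, they are independent with the same marginals $Q_e=(P_e^++P_e^-)/2$.
Define the score and the weight of an edge by
\[
\xi_e=\frac{dP_e^+}{dQ_e}-1\in[-1,1],\qquad x_e=\Exp_\Q\,\xi_e^2,
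\]
and write $\xi_F=\prod_{e\in F}\xi_e$.
The error of a test is $\Q(\text{says planted})+\Prob(\text{says null})$.
Its minimum over all tests is $\err^*$, which is one minus the total variation distance between $\Prob$ and $\Q$.

In the edge-flip model of~\cite{grsy,zh}, with signed adjacency matrix $\A$, we have
\[
\xi_{uv}=(1-2p)A_{uv},\qquad x_{uv}=(1-2p)^2,
\]
and $\Q$ assigns uniformly random signs.
The assumption $x_e\le\xb$ says that $p$ is bounded away from zero; $p$ may approach $1/2$ at any rate.
In this model the products $\xi_C$ have the same joint law for every $\yt$, so our tests also work for each fixed ground truth.
Node observations with flip probability $q$ are covered by joining one extra node to all others with weight $(1-2q)^2$.
Bernoulli and Gaussian choices of $P_e^\pm$ give block models and spiked Wigner matrices.

\section{Main Results}

We state the three theorems first and the lemmas behind them afterwards.
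Proofs not given here are in Appendix~\ref{app:proofs}.

\subsection{Detection Guarantees}

\begin{theorem}\label{thm:criterion}
The cycle sum decides detection. More precisely, for every sequence of graphs and channels,
\[
\err^*\to0\iff Z(\x)\to\infty,
\qquad\qquad
\err^*\to1\iff Z(\x)\to0 .
\]
\end{theorem}
\begin{proof}[Proof sketch]
The likelihood ratio has second moment at most $e^{Z}$, which gives the impossibility statements.
When $Z$ is large, Lemma~\ref{lem:dichotomy} provides a weighted average of the variables $\xi_C/x(C)$ that concentrates near $1$ under $\Prob$ and near $0$ under $\Q$.
\end{proof}

Since the criterion depends on the channels only through $\x$, it can be read off from the erasure channel.

\begin{corollary}\label{cor:percolation}
Keep each edge $e$ independently with probability $x_e$.
Then $\err^*\to0$ if and only if the kept edges contain a cycle with probability tending to one.
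\end{corollary}
\begin{proof}
By Harris's inequality, the kept edges form a forest with probability at least $\prod_C(1-x(C))\ge e^{-Z/(1-\xb)}$.
Conversely, consider the channel that reveals $y_u^*y_v^*$ with probability $x_{uv}$ and otherwise reveals nothing.
Its weights are $\x$, and $\Prob$ and $\Q$ agree on the event that the revealed edges form a forest.
Theorem~\ref{thm:criterion} for this channel shows that the probability of this event vanishes when $Z\to\infty$.
Thus both conditions are equivalent to $Z\to\infty$.
\end{proof}

\begin{remark}
Percolation with these probabilities gives an upper bound on what can be learned about the labels~\cite{ab}.
Corollary~\ref{cor:percolation} shows that for detection, percolation gives the exact answer on every graph.
The appearance of a cycle is also the failure event for erasure decoding of a cycle code; see~\cite{nvz} for thresholds of such codes.
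\end{remark}

\subsection{Computational and Spectral Guarantees}

The optimal test thresholds the likelihood ratio, which is a spin glass partition function on $G$.
Our second result says that its error can nevertheless be matched efficiently.

\begin{theorem}\label{thm:algorithm}
For every $\epsilon>0$ there is a deterministic test that, given the weights $x_e$ and the scores $\xi_e$ of any graph, uses $n^{O_\epsilon(1)}$ arithmetic operations and has error at most $\err^*+\epsilon$.
The test thresholds a polynomial of degree $O_\epsilon(\log n)$ in the scores.
\end{theorem}
\begin{proof}[Proof sketch]
We list polynomially many cycles of large weight.
Either the best linear combination of the listed $\xi_C$ already has error at most $\epsilon$, or $Z$ is bounded.
In the second case, Theorem~\ref{thm:structure} shows that the list suffices to approximate the likelihood ratio.
\end{proof}

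\begin{remark}
Polynomials of logarithmic degree are often used to predict the limits of efficient inference~\cite{hs}.
By Theorem~\ref{thm:algorithm}, they are statistically near-optimal for all models of the present form, and a near-optimal one can be found and evaluated in polynomial time.
This includes the critical window, where $\err^*$ stays away from both $0$ and $1$.
\end{remark}

The cycle sum is a sum over self-avoiding objects, while the loop mass is a determinant.
Always $2Z\le M$, but $M$ can be much larger: on $K_4$ with all weights above $1/2$, we have $Z<7$ and $M=\infty$.
Our third result shows that when $Z$ is bounded, a bounded number of nodes is responsible for any such discrepancy.
Define
\[
\Phi(\x)=\min_{\z\in(0,1]^V}\Big\{M(\z\cdot\x)+\sum_v\log(1/z_v)\Big\}.
\]
This is a convex program in the variables $\log z_v$, and~\eqref{eq:bethe} evaluates its objective.

\begin{theorem}\label{thm:structure}
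For every weighted graph, $Z\le\Phi e^{2\Phi}$. Conversely, if $Z\le K$, then:
\begin{enumerate}
\item[(a)] $\Phi\lesssim_K1$, and this is witnessed by a vector $\z$ with only $O_K(1)$ entries different from $1$;
\item[(b)] for every $\eta>0$ there is $r=r(K,\eta)$ such that the cycles with $x(C)<n^{-r}$ have total weight at most $\eta$;
\item[(c)] $\sum_C|C|\,x(C)\lesssim_K\log n$.
\end{enumerate}
In particular, $\err^*\to0$ if and only if $\Phi\to\infty$.
\end{theorem}

Part (c) limits the angle deviation studied in~\cite{zh}, for all estimators and all graphs.

\begin{corollary}\label{cor:angle}
In the edge-flip model with $Z\le K$, every nonzero estimator $\yh=\yh(\A)\in\mathbb{R}^n$ satisfies
\[
\Exp\cos^2\theta(\yh,\yt)\le(1-2p)+O_K\big((\log n/n)^{1/4}\big).
\]
\end{corollary}

\subsection{Intermediate Lemmas}

The central lemma says that bounded loop mass forces loops to be logarithmically short.
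It can be viewed as a weighted relative of the Moore bound~\cite{ahl} that controls typical loops and not just the shortest one.
We need it for lengths measured relative to an arbitrary node set $U$, with $\log|U|$ in place of $\log n$.

\begin{lemma}\label{lem:length}
Suppose $M(\x)\le K$. Let $U\subseteq V$ be nonempty, and let $R_v$ be the sum of $x(\gamma)^{3/2}$ over all walks $\gamma$ from $v$ to $U$.
Let $X\ge\max(X_0,|U|,\max_{u,v}\Gamma_{uv})$, where $X_0$ is a large constant depending only on $\xb$.
Let $\tau:E\to[0,\infty)$ satisfy
\begin{equation}\label{eq:admissible}
\tau(uv)\le\min\big(\log(1/x_{uv}),\log X\big),
\qquad
\tau(uv)/X\le R_u+R_v\le X^3\tau(uv),
\end{equation}
and extend $\tau$ additively to walks. Then, for a constant $b=b(K)$,
\[
\int\exp\Big(\frac{\tau(W)}{b\log X}\Big)\,d\nu\le2K+1 .
\]
\end{lemma}
\begin{proof}[Proof sketch]
Cutting long loops into $m$ segments bounds their mass by $\tr\F^m\le\|\F\|_{\rm F}^m$ for a symmetric matrix $\F$, up to a constant factor per cut.
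The squared Frobenius norm counts pairs of segments with common endpoints, and such a pair forms a shorter loop.
Since the total mass is at most $K$, there is a scale at which the shorter loops have little mass.
The obstacle is that two segments may share their first steps, and in an irregular graph these shared tails have unbounded total weight.
We weight the cut points so that the tails contribute only a constant factor, while every loop can still be cut with constant weight.
\end{proof}

Applying Lemma~\ref{lem:length} to the level sets of the influence gives estimates that do not depend on $n$.
Let $J(a)$ be the supremum of $x(\gamma)^{3/2}I(w)^{1/8}$ over all nodes $w$ and all walks $\gamma$ from $a$ to $w$. In particular, $J(a)\ge I(a)^{1/8}$.

\begin{lemma}\label{lem:influence}
Suppose $M(\x)\le K$. Then:
\begin{enumerate}
\item[(a)] $\Gamma_{uv}\lesssim_K1$ and $I(v)\lesssim_K1$ for all $u,v$;
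\item[(b)] from each node $v$ there is a finite or infinite walk $v=w_0,w_1,\dots$, with initial parts $\gamma_k=(w_0,\dots,w_k)$, such that $\Gamma_{vv}-1\lesssim_K\sum_{k\ge0}x(\gamma_k)^2I(w_k)^{1/4}$;
\item[(c)] $|\{v:I(v)\ge\delta\}|\lesssim_{K,\delta}1$ for every $\delta>0$, and $\int\big(\sum_{a\in W}J(a)\big)^2d\nu\lesssim_K1$;
\item[(d)] $\int|W|\,d\nu\lesssim_K\log n$, and for every $\eta>0$ there is $r=r(K,\eta)$ with $\nu\{x(W)<n^{-r}\}\le\eta$.
\end{enumerate}
\end{lemma}

The next lemma concerns rescaled weights under which every node has small influence or has been scaled down heavily.
It bounds the overlaps between cycles and the mass of the non-simple loops.

\begin{lemma}\label{lem:overlap}
Let $\x'=\z\cdot\x$. Suppose $M(\x')\le K$ and $z_vI(v)\le\delta$ for all $v$, where influences refer to $\x'$.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there are $r=r(K,\eta)$ and a family $\mathcal G$ of cycles such that $\sum_{C\notin\mathcal G}x'(C)\le\eta$, every $C\in\mathcal G$ has $x'(C)\ge n^{-r}$, and
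\[
\sum_{C\in\mathcal G}\ \sum_{C'\ne C,\ C'\cap C\ne\emptyset}\frac{x'(C)\,x'(C')}{x(C\cap C')}\lesssim_{K,\eta}\delta^{1/8}.
\]
\item[(b)] Let $\delta\le1$, and let $h$ be the total $\x'$-weight of the cycles that visit a node with $z_v\le\sqrt\delta$. Then
\[
M(\x')-2Z(\x')\lesssim_K\delta^{1/16}+\sqrt h .
\]
\end{enumerate}
\end{lemma}

In the spirit of the capacity method for percolation~\cite{lyons}, define the \emph{energy} of a probability distribution $\mu$ on cycles by
\[
\mathcal E_\x(\mu)=\sum_{C,C':\ C\cap C'\ne\emptyset}\frac{\mu(C)\,\mu(C')}{x(C\cap C')}.
\]
All three theorems follow from the next dichotomy.

\begin{lemma}\label{lem:dichotomy}
For every $\epsilon>0$ there are constants $r$ and $K_1$ such that every weighted graph satisfies at least one of the following.
\begin{enumerate}
\item[(A)] Some distribution $\mu$ on cycles of weight at least $n^{-r}$ has $\mathcal E_\x(\mu)\le\epsilon$.
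\item[(B)] Some $\z$ with at most $K_1$ entries different from $1$ has $\prod_vz_v\ge1/K_1$ and $M(\z\cdot\x)\le K_1$.
\end{enumerate}
In case (B), $x(C)\le K_1^2\,(\z\cdot\x)(C)$ for every cycle $C$, so $Z(\x)\le K_1^3$.
\end{lemma}

The last lemma is the standard moment computation that connects cycles to tests.
Let $\Sm$ be the matrix indexed by cycles with
\[
\Sigma_{CC'}=\frac1{x(C\cap C')}-1+\frac{2\cdot1[C=C']}{x(C)}.
\]

\begin{lemma}\label{lem:moments}
The likelihood ratio is $\mathrm{LR}=\sum_F\xi_F$, where $F$ ranges over the edge sets with all degrees even, and $\Exp_\Q\mathrm{LR}^2\le e^Z$.
For real coefficients $\mu$ with sum one, $T=\sum_C\mu(C)\xi_C/x(C)$ satisfies
\[
\Exp_\Q T=0,\qquad\Exp_\Prob T=1,\qquad\Var_\Q T+\Var_\Prob T\le\mu^\top\Sm\mu .
\]
The matrix $\Sm$ is positive definite, and $\mu^\top\Sm\mu\le3\mathcal E_\x(\mu)$ if $\mu\ge0$.
\end{lemma}
\begin{proof}
Put $s_{uv}=y_u^*y_v^*$ and expand $\mathrm{LR}=\Exp_{\yt}\prod_e(1+s_e\xi_e)$ to obtain the formula.
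Under $\Q$ the $\xi_F$ are orthogonal, with second moments $x(F)$.
Every even edge set is a disjoint union of cycles, so $\sum_Fx(F)\le\prod_C(1+x(C))\le e^Z$.

Under $\Prob$, given $\yt$, the score $\xi_e$ has mean $s_ex_e$ and second moment $x_e+s_e\Exp_\Q\xi_e^3$, where $|\Exp_\Q\xi_e^3|\le x_e$.
Hence $\Exp_\Prob\xi_C=x(C)$ and $\Exp_\Prob\xi_C^2=x(C)+\prod_{e\in C}\Exp_\Q\xi_e^3\le2x(C)$.
For $C\ne C'$, the signs $s_e$ have product one on $C\triangle C'$ and are independent and uniform on the forest $C\cap C'$.
Thus $\Exp_\Prob\xi_C\xi_{C'}=x(C\cup C')$, which gives the variance bound.
Finally, $1/x(C\cap C')-1$ is the covariance matrix of the variables $1[C\text{ is kept}]/x(C)$ in percolation, so $\Sm$ is positive definite.
The last inequality holds term by term.
\end{proof}

\section{Guarantees for Different Classes of Graphs}

We now specialize to the edge-flip model, with common weight $x=(1-2p)^2$ and $n\to\infty$.
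The first corollary covers all regular graphs, whether or not they expand.
The value $(d-1)x=1$ is the Kesten--Stigum threshold.

\begin{corollary}\label{cor:regular}
Let $G$ be $d$-regular, where $d\ge3$ may depend on $n$.
\begin{enumerate}
\item[(a)] If $(d-1)x\ge1-o(\log d/\log n)$, then $\err^*\to0$.
\item[(b)] If $(d-1)x\le1-\eta$ for a constant $\eta>0$, then $\err^*\to0$ if and only if
\[
-\sum_{i=1}^n\log\big(1-x\lambda_i(\E)+(d-1)x^2\big)-(|E|-n)\log(1-x^2)\to\infty .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Since $Z$ increases with $x$, we may assume $1/2\le(d-1)x\le1$.
Suppose that $Z$ is bounded along a subsequence, and let $\x'=\z\cdot\x$ be given by Theorem~\ref{thm:structure}(a).
Apply Lemma~\ref{lem:length} to $\x'$ with $U=V$, $X=O(n)$ and $\tau(e)=\log(1/x'_e)\ge\log(d-1)$; Lemma~\ref{lem:influence}(a) allows this choice of $X$.
Finiteness of the integral shows that the matrix $\B$ of $\x'$ has spectral radius at most $\exp(-\Omega(\log d/\log n))$.

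On the other hand, each step of a uniformly random walk with $k$ steps is a uniformly random edge.
By Jensen's inequality, as in~\cite{ahl}, the spectral radius is at least $(d-1)x\prod_vz_v^{2/n}=(d-1)x\,e^{-O(1/n)}$.
This contradicts the hypothesis, so $Z\to\infty$.

(b) By~\eqref{eq:bethe}, the displayed expression is $M(\x)$, which is at least $2Z$.
Also $I(v)\le\sum_{k\ge1}d(d-1)^{k-1}x^k\le2/\eta$ for every $v$.
If $Z$ is bounded, take $\z$ as before. Then $M(\x)\le M(\z\cdot\x)+\sum_{v:z_v<1}I(v)$ is bounded too.
\end{proof}

Below the Kesten--Stigum threshold, then, the answer depends on the whole spectrum and not only on the eigengap.
The next two examples lie at opposite extremes.
The first recovers the classical threshold and shows that the window in Corollary~\ref{cor:regular}(a) cannot be widened in general.

\begin{corollary}
On the complete graph, $\err^*\to0$ if and only if $\liminf n(1-2p)^2\ge1$.
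On the $\sqrt n\times\sqrt n$ grid, $\err^*\to0$ if and only if $n(1-2p)^8\to\infty$.
\end{corollary}
\begin{proof}
On the complete graph, $Z=\sum_{k\ge3}n(n-1)\cdots(n-k+1)x^k/(2k)$.
This is bounded if $nx\le1-\eta$, and if $\liminf nx\ge1$ then the $k$th term is at least $(1-o(1))/(2k)$ for each fixed $k$.
On the grid, the unit squares give $Z\gtrsim nx^4$, and counting walks gives $Z\lesssim nx^4$ for $x\le1/4$.
\end{proof}

\section{Concluding Remarks}

We have characterized detection for binary labels with pairwise observations on every graph, and shown that it has no computational gap.
Detection is a different goal from recovery.
A star allows good recovery at low noise but has no cycles, and a large grid is detectable at noise levels where recovery is impossible.
Corollary~\ref{cor:angle} shows that at high noise, detectability is necessary for recovery.

Our results have two limitations.
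The constants, including the exponent in Theorem~\ref{thm:algorithm}, grow quickly as $\epsilon\to0$, so the test is not meant to be practical.
It would be interesting to attain the same error with a statistic of the spectrum of a signed Bethe Hessian.
The constants also deteriorate as $\xb\to1$, so we do not treat $p\to0$.

\appendix

\section{Technical Lemmas}

We use three known results.

\begin{lemma}[Weighted Ihara--Bass formula~\cite{wf}]\label{lem:ihara}
We have $\det(\mathbf I-\B)=\det\Hm\cdot\prod_e(1-x_e^2)$.
If $\B$ has spectral radius below one, then $\Gm=\Hm^{-1}$, and this matrix is positive definite.
\end{lemma}

For completeness, we verify the second sentence.
Fix $w$, and let $g_{uv}$ be the weight of the walks to $w$ whose first step is $(u,v)$.
Then $g_{uv}=x_{uv}(\Gamma_{vw}-g_{vu})$, so $g_{uv}=(x_{uv}\Gamma_{vw}-x_{uv}^2\Gamma_{uw})/(1-x_{uv}^2)$.
Substituting in $\Gamma_{uw}=1[u=w]+\sum_vg_{uv}$ gives $\Hm\Gm=\mathbf I$.
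The same holds for the weights $s\x$ with $0\le s\le1$.
The symmetric matrix $\Hm$ therefore stays invertible along a path starting at $\mathbf I$, so it is positive definite.

\begin{lemma}[Information-percolation bound~\cite{ab}]\label{lem:ab}
In the edge-flip model, $\Exp\big[\Exp[y_u^*y_v^*\mid\A]^2\big]$ is at most the probability that $u$ and $v$ are connected when each edge is kept independently with probability $(1-2p)^2$.
\end{lemma}

\begin{lemma}[\cite{yen}]\label{lem:yen}
In a graph with nonnegative edge lengths, the $N$ shortest simple paths between two nodes can be listed in time polynomial in $n$ and $N$.
\end{lemma}

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:length}}

\begin{proof}
Fix a scale $L\ge b_0\log X$, where $b_0$ is a large constant; $L$ is chosen in Step 6.
Along a walk $(v_0,v_1,\dots)$, write $R_i=R_{v_i}$, and call $t_i=\tau(v_0,\dots,v_i)$ the \emph{time} of position $i$.
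Call a positive function $\omega$ on $\mathbb R$ \emph{slow} if $\log\omega$ is $\frac14$-Lipschitz.

\paragraph{Step 1: Basic estimates.}
We have $R_v\le X^2$.
For an edge $uv$, let $R_{u\setminus v}$ be the part of $R_u$ coming from walks that do not start with the step $(u,v)$. Then
\begin{equation}\label{eq:cavity}
R_u-x_{uv}^{3/2}R_v\le R_{u\setminus v}\le R_u .
\end{equation}
Summing over walks $\pi=(u_0,\dots,u_k)$ with $k\ge1$, we claim that
\begin{equation}\label{eq:tails}
\sum_{\pi:\,u_k=a}x(\pi)^{7/4}R_{u_0\setminus u_1}\lesssim R_a\quad\text{for each node }a,
\qquad
\sum_\pi x(\pi)^{7/4}R_{u_0\setminus u_1}R_{u_k\setminus u_{k-1}}\lesssim X^3 .
\end{equation}
For the first bound, reverse $\pi$ and continue with a walk counted in $R_{u_0\setminus u_1}$.
This gives a walk from $a$ to $U$, and for fixed $k$ each such walk arises at most once.
The sum is therefore at most $\sum_k\xb^{k/4}R_a$.
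For the second bound, extend $\pi$ at both ends to a walk $\gamma$ from $U$ to $U$.
Each $\gamma$ arises at most $|\gamma|^2$ times, and $|\gamma|^2x(\gamma)^{3/2}\lesssim x(\gamma)$.

By~\eqref{eq:admissible}, a slow function varies by a factor of at most $X^{1/4}$ along one edge.
Comparing edge by edge, every walk $\gamma$ with at least one edge and every slow $\omega$ satisfy
\begin{equation}\label{eq:integral}
X^{-2}\int_0^{\tau(\gamma)}\omega\ \le\ \sum_iR_i\,\omega(t_i)\ \le\ X^4\int_0^{\tau(\gamma)}\omega .
\end{equation}
The same holds for infinite walks, with the integral taken over their time range.

\paragraph{Step 2: Weights for cutting.}
For a walk $\gamma=(v_0,v_1,\dots)$ with $\tau(\gamma)\ge4L$, define
\[
N_\gamma(s)=\sum_iR_i\,e^{-\max(t_i-s,0)/4},
\qquad
f(\gamma)=\sqrt{R_{v_0\setminus v_1}}\cdot\frac1L\int_0^LN_\gamma(s)^{-1/2}\,ds .
\]
By~\eqref{eq:integral}, $N_\gamma(s)\ge X^{-2}$ for $s\ge0$. Hence
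\begin{equation}\label{eq:crude}
f(\gamma)\le X\sqrt{R_{v_0\setminus v_1}} .
\end{equation}
Shortening $\gamma$ at its far end can only increase $f(\gamma)$.
A \emph{segment} is a walk with $\tau(\gamma)\in[4L,11L]$.
Writing $\bar\gamma$ for the reversal of $\gamma$, define the symmetric nonnegative matrix $\F$ by
\[
F_{uv}=\sum_{\text{segments }\gamma\text{ from }u\text{ to }v}x(\gamma)f(\gamma)f(\bar\gamma).
\]

\paragraph{Step 3: Every window can be cut.}
Extend a loop of positive $\tau$-length periodically in both directions.
Let $\gamma_j^+$ and $\gamma_j^-$ be the forward and backward infinite walks from position $j$.
We show that there is a constant $c>0$, depending only on $\xb$, such that for every $t$,
\begin{equation}\label{eq:window}
\sum_{j:\ t<t_j<t+L}f(\gamma_j^-)f(\gamma_j^+)\ge c .
\end{equation}
Shift time so that $t=0$.

Call position $j$ \emph{high} if $R_{j'}\le x_e^{-1/2}R_j$ for both neighboring positions $j'$, where $e$ is the edge between $j$ and $j'$.
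At a high position, \eqref{eq:cavity} gives $R_{v_j\setminus v_{j\pm1}}\ge(1-\xb)R_j$.
From any position $i$, repeatedly move to a neighbor that violates the defining inequality.
Since $R$ is bounded and increases geometrically, the motion never reverses and ends at a high position $j$.
Using $\tau(e)\le\log(1/x_e)$, we get $R_i\le\xb^{|i-j|/4}e^{-|t_i-t_j|/4}R_j$.
So for every slow $\omega$,
\begin{equation}\label{eq:high}
\sum_iR_i\,\omega(t_i)\lesssim\sum_{j\text{ high}}R_j\,\omega(t_j).
\end{equation}

Let $D(s)=\sum_{j\text{ high}}R_je^{-|s-t_j|/4}$.
For $s$ different from all $t_j$, split it as $D^-(s)+D^+(s)$ according to whether $t_j<s$ or $t_j>s$.
The function $\log D$ is Lipschitz, with derivative $(D^+-D^-)/(4D)$.
By~\eqref{eq:integral} and~\eqref{eq:high}, its values lie in an interval of length $7\log X$.

Let $\varphi$ be the fraction of $[0,L/3]$ on which $D^->3D^+$.
The derivative is at most $-1/8$ there and at most $1/4$ elsewhere, so $\frac L{12}(1-\frac32\varphi)\ge-7\log X$.
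For $b_0\ge336$ this gives $\varphi\le5/6$.
Thus the points $\alpha\in[0,L/3]$ with $D^-(\alpha)\le3D^+(\alpha)$ have measure at least $L/18$.
By symmetry, so do the points $\beta\in[2L/3,L]$ with $D^+(\beta)\le3D^-(\beta)$.

Fix such $\alpha$ and $\beta$, and let $S$ be the sum of $R_j$ over the high positions with $\alpha<t_j<\beta$. Then
\[
D^+(\alpha)\le S+e^{-L/12}D^+(\beta),\qquad D^-(\beta)\le S+e^{-L/12}D^-(\alpha).
\]
It follows that $D^-(\alpha)+D^+(\beta)\le7S$, and that $S>0$ because $D>0$.
Apply~\eqref{eq:high} with $\omega(s)=e^{-\mathrm{dist}(s,[\alpha,\beta])/4}$.
For each $j$ with $\alpha<t_j<\beta$, this gives
\[
N_{\gamma_j^+}(\beta-t_j)\lesssim S,\qquad N_{\gamma_j^-}(t_j-\alpha)\lesssim S .
\]
Write $f(\gamma_j^-)f(\gamma_j^+)$ as $L^{-2}$ times a double integral over $\alpha$ and $\beta$.
For each pair as above, the high positions between $\alpha$ and $\beta$ contribute $\gtrsim\sum_jR_j/S=1$ to the integrand.
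These pairs have measure at least $(L/18)^2$, which proves~\eqref{eq:window}.

\paragraph{Step 4: Long loops are bounded by traces.}
Let $m\ge2$, and let $W$ be a loop with $5mL\le\tau(W)<5(m+1)L$.
Choose one position in each time window $(5iL,5iL+L)$, for $0\le i<m$.
These positions cut $W$ into $m$ segments.
By~\eqref{eq:window}, the product of their $2m$ end weights $f$, summed over all choices, is at least $c^m$.
Re-rooting at the first cut turns each choice into a term of $\tr\F^m$.
By~\eqref{eq:reroot} and the symmetry of $\F$,
\begin{equation}\label{eq:trace}
\nu\{5mL\le\tau(W)<5(m+1)L\}\le c^{-m}\tr\F^m\le(\|\F\|_{\rm F}/c)^m .
\end{equation}

\paragraph{Step 5: The Frobenius norm is bounded by shorter loops.}
We prove that
\begin{equation}\label{eq:frobenius}
\|\F\|_{\rm F}^2\lesssim\nu\{4L\le\tau(W)\le22L\}+LX^{12}e^{-L/8}.
\end{equation}
The left side is a sum over pairs of segments $\gamma,\gamma'$ with the same endpoints. We split it in two.

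\emph{Short common ends.}
Suppose the maximal common prefix $\pi$ and the maximal common suffix $\pi'$ both have $\tau$-length at most $L$.
Then $\gamma=\pi\zeta\pi'$ and $\gamma'=\pi\zeta'\pi'$, where $\zeta$ and $\zeta'$ run from a node $a$ to a node $a'$ and have $\tau$-length at least $2L$.
Their first edges differ, and so do their last edges.
Hence $W=\zeta\bar\zeta'$ is a loop rooted at $a$, with a marked position $a'$ and $\tau(W)\in[4L,22L]$.

Put $g(\zeta)=L^{-1}\int_0^L(\sum_{i:\,t_i\le s}R_i)^{-1/2}ds$, computed along $\zeta$.
The quantity $N_\gamma(s)$ is at least $e^{-\tau(\pi)/4}$ times the inner sum.
If $\pi=(u_0,u_1,\dots)$ has at least one edge, it follows that
\[
x(\pi)^2f(\gamma)f(\gamma')\le x(\pi)^{7/4}R_{u_0\setminus u_1}\,g(\zeta)g(\zeta').
\]
If $\pi$ has no edges, the bound is $R_ag(\zeta)g(\zeta')$.
By~\eqref{eq:tails}, these bounds sum over $\pi$ to $O(k_a)$, where
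\[
k_j=R_j\,g(\gamma_j^-)\,g(\gamma_j^+)
\]
is computed along the periodic extension of $W$.
If $R_a=0$, all the terms vanish by~\eqref{eq:tails}, and we set $k_a=0$.
The suffix is treated in the same way.
By~\eqref{eq:reroot}, these pairs contribute
\[
\lesssim\int_{4L\le\tau(W)\le22L}\Big(\sum_{j\in W}k_j\Big)^2d\nu .
\]

It remains to show that $\sum_{j\in W}k_j\lesssim1$.
Write this sum as $L^{-2}$ times an integral over $\alpha\in[-L,22L]$ and $\beta\in[0,23L]$.
The integrand is at most $\sum_jR_j/\sqrt{S_j^-S_j^+}$, where $j$ ranges over the positions with times in $[\alpha,\beta]$, and $S_j^-$ and $S_j^+$ are the sums of $R_i$ over such positions with $i\le j$ and $i\ge j$.
Let $S$ be the sum over all these positions.
One of $S_j^\pm$ is at least $S/2$, and $\sum_jR_j/\sqrt{S_j^\pm}\le2\sqrt S$.
So the integrand is at most $4\sqrt2$, as required.

\emph{A long common end.}
By reversal, it suffices to treat pairs whose maximal common prefix $(v_0,\dots,v_k)$ has $t_k>L$. This includes $\gamma=\gamma'$.
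By~\eqref{eq:cavity},
\[
e^{t_i/4}R_{v_i\setminus v_{i-1}}\ge e^{t_i/4}R_i-\xb\,e^{t_{i-1}/4}R_{i-1}.
\]
Summing and using~\eqref{eq:integral}, we get for large $b_0$
\[
\sum_{i=1}^ke^{t_i/4}R_{v_i\setminus v_{i-1}}\ge(1-\xb)X^{-2}e^{L/4}-X^2\ge e^{L/8}.
\]
We may therefore multiply the term of $(\gamma,\gamma')$ by $e^{-L/8}\sum_\pi x(\pi)^{-1/4}R_{v_i\setminus v_{i-1}}\ge1$, where $\pi=(v_0,\dots,v_i)$ ranges over the common prefixes with $i\ge1$.
Write $\gamma=\pi\zeta$ and $\gamma'=\pi\zeta'$, and bound the four factors $f$ by~\eqref{eq:crude}.
By the second inequality in~\eqref{eq:tails}, the total is
\[
\lesssim e^{-L/8}X^4\cdot X^3\cdot\max_a\sum_{\zeta,\zeta'}x(\zeta)x(\zeta')\,R(\zeta,\zeta').
\]
Here $\zeta$ and $\zeta'$ start at $a$, end at a common node $w$, and have $\tau$-length at most $11L$.
The factor $R(\zeta,\zeta')$ equals $R_{w\setminus w'}$ if both end with the same step $(w',w)$, and $R_w$ otherwise.

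Remove the maximal common suffix of $\zeta$ and $\zeta'$, which starts at some node $a'$.
By~\eqref{eq:tails}, summing over this suffix gives $O(R_{a'})$.
What remains is a closed walk at $a$, of $\tau$-length at most $22L$, with a marked position $a'$.
The sum of $R_{a'}$ over its positions is $O(LX^4)$ by~\eqref{eq:integral} and $R_a\le X^2$.
Closed walks at $a$ have total weight $\Gamma_{aa}\le X$.
This gives the second term of~\eqref{eq:frobenius}.

\paragraph{Step 6: Choosing the scale.}
Take $b_0$ so large that the second term of~\eqref{eq:frobenius} contributes at most $c^2/200$ for every $L\ge b_0\log X$.
For $L=6^ib_0\log X$, $i\ge0$, the intervals $[4L,22L]$ are disjoint.
Since $\nu$ has mass at most $K$, the first term also contributes at most $c^2/200$ for some $i\lesssim K$.
For this $L\lesssim_K\log X$, the right side of~\eqref{eq:trace} is at most $10^{-m}$. Hence
\[
\int e^{\tau(W)/(20L)}d\nu\le e^{1/2}K+\sum_{m\ge2}10^{-m}e^{(m+1)/4}\le2K+1.\qedhere
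\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:influence}}

\begin{proof}
Let $c_0=\min(1,\log(1/\xb))$ and $\Gamma_{\max}=\max_{u,v}\Gamma_{uv}<\infty$.
For a nonempty set $U$, the length $\tau(uv)=c_0\min(1,R_u+R_v)$ satisfies~\eqref{eq:admissible}.
Let $\sigma_U(W)=\sum_{a\in W}\min(1,R_a)$.
This is at least the number of visits to $U$ and at most $\tau(W)/c_0$.
Lemma~\ref{lem:length} gives
\begin{equation}\label{eq:sigma}
\int\sigma_U^k\,d\nu\lesssim_K\log^k(X_0+|U|+\Gamma_{\max}),\qquad k=1,2,3 .
\end{equation}

\paragraph{Parts (a) and (b).}
Put $I_2(w)=\int n_w^2\,d\nu$.
For an edge $e$ at $w$, let $\Lambda(w,e)$ be the weight of the closed walks at $w$ that start and end with $e$.
Concatenating two such walks for distinct edges gives a loop rooted at $w$ with a marked visit to $w$.
Therefore $\sum_{e\ne e'}\Lambda(w,e)\Lambda(w,e')\le I_2(w)$.
Consequently, in any set of edges at $w$, the values $\Lambda(w,e)$ other than the largest sum to at most $\sqrt{I_2(w)}$.

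Consider the closed walks of positive length at $w$ whose first and last edges lie in a given set.
Their weight is thus at most $I(w)+\sqrt{I_2(w)}+\max_e\Lambda(w,e)$, with the maximum taken over that set.
Moreover, $\Lambda(w,ww')$ is $x_{ww'}^2$ times the weight of the closed walks of positive length at $w'$ that neither start nor end with $ww'$.
Iterating along the maximizing edges yields a walk $v=w_0,w_1,\dots$ with
\begin{equation}\label{eq:ray}
\Gamma_{vv}-1\le\sum_{k\ge0}x(\gamma_k)^2\Big(I(w_k)+\sqrt{I_2(w_k)}\Big),
\end{equation}
since the remainder after $k$ steps is at most $\xb^{2k}\Gamma_{\max}$.

As $\Gm$ is positive definite, $\Gamma_{\max}$ is attained on the diagonal.
By~\eqref{eq:ray}, and by~\eqref{eq:sigma} for singletons,
\[
\Gamma_{\max}\lesssim1+\max_wI_2(w)\lesssim_K\log^2(X_0+1+\Gamma_{\max}).
\]
So $\Gamma_{\max}\lesssim_K1$, and (a) follows because $I(v)\le\Gamma_{vv}$.
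By Cauchy--Schwarz and~\eqref{eq:sigma}, $I_2(w)^2\le I(w)\int n_w^3\,d\nu\lesssim_KI(w)$.
Substituting in~\eqref{eq:ray} gives (b).

\paragraph{Part (c).}
Let $U_j=\{v:I(v)\ge2^{-j}\}$ for $j\ge0$, ignoring empty sets.
By~\eqref{eq:sigma} and (a),
\[
2^{-j}|U_j|\le\int\sigma_{U_j}d\nu\lesssim_K\log(2+|U_j|).
\]
Hence $\log(2+|U_j|)\lesssim_Kj+1$, which gives the first claim.
Let $\gamma$ be a walk from $a$ to $w$ with $I(w)>0$, and let $j$ be least with $w\in U_j$.
Then $x(\gamma)^{3/2}I(w)^{1/8}\lesssim_K2^{-j/8}\min(1,R_a)$, where $R$ is defined from $U_j$.
Thus $\sum_{a\in W}J(a)\lesssim_K\sum_j2^{-j/8}\sigma_{U_j}(W)$.
By~\eqref{eq:sigma}, the right side has $L^2(\nu)$ norm $\lesssim_K\sum_j2^{-j/8}(j+1)$.

\paragraph{Part (d).}
The first claim is~\eqref{eq:sigma} with $U=V$.
For the second, take $U=V$ and $\tau(e)=\min(\log(1/x_e),\log X)$.
Since $1\le R_v\le X^2$, condition~\eqref{eq:admissible} holds.
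The loops that use an edge of weight below $1/X$ have mass at most $n^2\Gamma_{\max}/X$.
This is at most $\eta/2$ for a suitable $X\lesssim_{K,\eta}n^2$.
All other loops have $\tau(W)=\log(1/x(W))$, so Lemma~\ref{lem:length} and Markov's inequality finish the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}

\begin{proof}
In this proof, $\nu$, $\Gm$, $I$ and $J$ refer to $\x'$.

\paragraph{Part (a).}
An \emph{ear} of a cycle $C$ is a simple path with two distinct endpoints on $C$ that has no other node, and no edge, in common with $C$.
Let $e(C)$ be the total $\x'$-weight of the ears of $C$.
Let $e^*(C)$ be the same sum with an extra factor $z_a+z_{a'}$ for an ear with endpoints $a,a'$.

For $a\ne a'$, consider the symmetric matrix indexed by the simple paths from $a$ to $a'$, with entry $\sqrt{x'(\gamma)x'(\gamma')}$ if $\gamma,\gamma'$ are distinct and internally disjoint, and zero otherwise.
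The trace of its square is the mass $I(a,a')$ of the simple loops through $a$ and $a'$.
The trace of its cube is the weight of the ordered triples of distinct, internally disjoint paths, which is therefore at most $I(a,a')^{3/2}$.
A cycle with an ear from $a$ to $a'$ gives such a triple.
Since $I(a,a')\le\min(I(a),I(a'))$,
\[
\sum_Cx'(C)e^*(C)\le\sum_{a\ne a'}z_aI(a,a')^{3/2}
\le\int\Big(\sum_{a\in W}z_aI(a)^{1/4}\Big)\Big(\sum_{a\in W}I(a)^{1/4}\Big)d\nu .
\]
Now $z_aI(a)^{1/4}\le\delta^{1/8}J(a)$ and $I(a)^{1/4}\lesssim_KJ(a)$.
Lemma~\ref{lem:influence}(c), and the same computation without $z_a$, give
\begin{equation}\label{eq:ears}
\sum_Cx'(C)e^*(C)\lesssim_K\delta^{1/8},\qquad\sum_Cx'(C)e(C)\lesssim_K1 .
\end{equation}

Let $\mathcal G$ consist of the cycles with $e(C)\le K_2$ and $x'(C)\ge n^{-r}$.
By~\eqref{eq:ears} and Lemma~\ref{lem:influence}(d), the other cycles have weight at most $\eta$, for suitable $K_2$ and $r$ depending only on $K$ and $\eta$.

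Fix $C$, and let $C'\ne C$ share an edge with it.
Cutting $C'\setminus C$ at the nodes of $C$ gives a nonempty set of ears.
At most two cycles $C'$ give the same set, because the parities of the degrees determine $C'\cap C$ up to complement in $C$.
Some ear has an endpoint $a$ on a shared edge, so
\[
\frac{x'(C')}{x(C\cap C')}=x'(C'\setminus C)\prod_{uv\in C\cap C'}z_uz_v\le z_a\,x'(C'\setminus C).
\]
Summing over this ear and over the set of remaining ears bounds the sum over $C'$ by $2e^*(C)\exp(e(C))$.
With~\eqref{eq:ears}, this proves (a).

\paragraph{Part (b).}
A shortest closed sub-walk of positive length in a loop is simple.
So every non-simple loop has a rotation consisting of a simple loop rooted at some node $a$, followed by a closed walk of positive length at $a$.
By~\eqref{eq:reroot},
\[
M(\x')-2Z(\x')\le\int_{W\text{ simple}}\sum_{a\in W}(\Gamma_{aa}-1)\,d\nu .
\]
Apply Lemma~\ref{lem:influence}(b) at $a$.
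For $k\ge1$ we have $x'(\gamma_k)\le z_{w_k}$, so $x'(\gamma_k)I(w_k)\le\delta$ and
\[
x'(\gamma_k)^2I(w_k)^{1/4}\le\delta^{1/8}\,\xb^{3k/8}J(a).
\]
Hence $\Gamma_{aa}-1\lesssim_K(I(a)^{1/8}+\delta^{1/8})J(a)$.
On a cycle with all $z_a>\sqrt\delta$ we have $I(a)\le\sqrt\delta$.
By Lemma~\ref{lem:influence}(c), these cycles contribute $O_K(\delta^{1/16})$.
The other simple loops have mass $2h$, and contribute $O_K(\sqrt h)$ by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dichotomy}}

\begin{proof}
Let $K=1+8/\epsilon$, and let $\delta>0$ be small in terms of $\epsilon$. Minimize
\[
M(\z\cdot\x)+2\delta\sum_v1/z_v\qquad\text{over }\z\in(0,1]^V .
\]
The objective is lower semicontinuous, finite for small $\z$, and tends to infinity if some $z_v\to0$.
So a minimizer exists, and the objective is smooth near it.
Each visit of a loop to $v$ contributes a factor $z_v^2$, so $\partial M/\partial z_v=2I(v)/z_v$, with influences taken for $\x'=\z\cdot\x$.
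The optimality conditions are
\[
z_vI(v)\le\delta\quad\text{for all }v,\qquad\text{with equality if }z_v<1 .
\]

\paragraph{Case 1: $M(\x')<K$.}
If $z_v<1$, then $I(v)=\delta/z_v\ge\delta$.
By Lemma~\ref{lem:influence}(c) there are $O_{K,\delta}(1)$ such nodes.
By Lemma~\ref{lem:influence}(a), each has $z_v\gtrsim_K\delta$. So (B) holds.

\paragraph{Case 2: $M(\x')\ge K$.}
Multiply $\z$ by a scalar in $(0,1]$ so that $M(\x')=K$.
The inequalities $z_vI(v)\le\delta$ persist.
By Lemma~\ref{lem:overlap}(b), there is $h_0=h_0(K)>0$ such that, for all small $\delta$, either $Z(\x')\ge(K-1)/2$ or $h\ge h_0$.
Take $\mathcal G$ from Lemma~\ref{lem:overlap}(a) with $\eta=\min((K-1)/4,\,h_0/2)$.
If the first alternative fails, also remove from $\mathcal G$ the cycles that visit no node with $z_v\le\sqrt\delta$.

Let $w=\sum_{C\in\mathcal G}x'(C)$, so that $w\ge(K-1)/4$ or $w\ge h_0/2$, respectively.
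Put $\mu(C)=x'(C)/w$ on $\mathcal G$.
The terms of $\mathcal E_\x(\mu)$ with $C\ne C'$ sum to $O_K(\delta^{1/8})$.
The terms with $C=C'$ sum to
\[
w^{-2}\sum_{C\in\mathcal G}x'(C)\prod_{v\in C}z_v^2 .
\]
This is at most $1/w\le\epsilon/2$ in the first alternative, and at most $\delta/w$ in the second.
For small $\delta$ we obtain $\mathcal E_\x(\mu)\le\epsilon$.
Since $x(C)\ge x'(C)\ge n^{-r}$ on $\mathcal G$, (A) holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}

\begin{proof}
By Lemma~\ref{lem:moments}, Jensen's inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:lower}
\err^*=\Exp_\Q\min(1,\mathrm{LR})\ge\Exp_\Prob\frac1{1+\mathrm{LR}}\ge\frac1{1+e^Z},
\qquad
1-\err^*=\tfrac12\Exp_\Q|\mathrm{LR}-1|\le\tfrac12\sqrt{e^Z-1}.
\end{equation}
So $\err^*\to0$ requires $Z\to\infty$, and $Z\to0$ implies $\err^*\to1$.

If (A) of Lemma~\ref{lem:dichotomy} holds with parameter $\epsilon$, then by Lemma~\ref{lem:moments} and Chebyshev's inequality the test $T>1/2$ has error at most $12\epsilon$.
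Since (A) holds whenever $Z>K_1^3$, we conclude that $Z\to\infty$ implies $\err^*\to0$.

Finally, suppose $Z\ge Z_0>0$; we show that $1-\err^*\gtrsim_{Z_0}1$.
Apply Lemma~\ref{lem:dichotomy} with $\epsilon=1/24$.
In case (A), $\err^*\le1/2$.
In case (B), $\x'=\z\cdot\x$ has $Z(\x')\ge Z_0/K_1^2$ and bounded influences.
Apply Lemma~\ref{lem:overlap}(a) with $\eta=Z_0/(2K_1^2)$ and $\delta=O(1)$.
The distribution on $\mathcal G$ proportional to $x'(C)$ has energy $O_{Z_0}(1)$.
For the corresponding $T$, Cauchy--Schwarz gives
\[
1=(\Exp_\Prob T-\Exp_\Q T)^2\le2(1-\err^*)(\Exp_\Prob T^2+\Exp_\Q T^2)\lesssim_{Z_0}1-\err^* .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

\begin{proof}
For a minimizer $\z$ in the definition of $\Phi$, we have $M(\z\cdot\x)\le\Phi$ and $\prod_vz_v\ge e^{-\Phi}$.
Hence $Z(\x)\le e^{2\Phi}Z(\z\cdot\x)\le\Phi e^{2\Phi}$.

Now let $Z\le K$, and take any channels with weights $\x$.
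Apply Lemma~\ref{lem:dichotomy} with $12\epsilon<1/(1+e^K)$.
Case (A) would give a test contradicting~\eqref{eq:lower}, so (B) holds. This proves (a).
With $\x'=\z\cdot\x$, every cycle satisfies $x'(C)\le x(C)\le K_1^2x'(C)$.
Parts (b) and (c) now follow from Lemma~\ref{lem:influence}(d) applied to $\x'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}

\begin{proof}
Take $r$ and $K_1$ from Lemma~\ref{lem:dichotomy} with parameter $\epsilon/12$, and put $K=K_1^3$.
Increase $r$ so that Theorem~\ref{thm:structure}(b) holds with $\eta=\epsilon^2e^{-K}/2$.
Choose $k$ with $\sum_{j>k}K^j/j!\le\epsilon^2/2$.

\paragraph{Step 1: Listing cycles.}
Let $\mathcal L_s$ be the set of cycles with $s^{|C|}x(C)\ge n^{-r}$, and let $N=\lceil5Kn^r\rceil$.
For each edge $uv$, apply Lemma~\ref{lem:yen} to the paths from $u$ to $v$ that avoid this edge, with lengths $\log(1/(sx_e))$.
In polynomial time, this either lists $\mathcal L_s$ or shows that $|\mathcal L_s|>N$.
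Try $s=(1-1/n)^j$ for $j=0,1,\dots$, and stop at the first value with $|\mathcal L_s|\le N$.
This happens within $O(rn\log n)$ trials.
All listed cycles have $O_\epsilon(\log n)$ edges.

\paragraph{Step 2: The linear test.}
Minimize $\mu^\top\Sm\mu$ over the real vectors supported on $\mathcal L_s$ with sum one.
This amounts to solving a linear system; the minimum is infinite if the list is empty.
If the minimum is at most $\epsilon/4$, use the test $T>1/2$.
By Lemma~\ref{lem:moments} and Chebyshev's inequality, its error is at most $\epsilon$.

Suppose instead that the minimum exceeds $\epsilon/4$.
Then (A) fails for the weights $s\x$, because $\mathcal E_\x\le\mathcal E_{s\x}$. So $Z(s\x)\le K$.
If $s<1$, the previous trial found more than $N$ cycles, so its cycle sum exceeded $5K$.
Cycles have at most $n$ edges, which would give $Z(s\x)>5K(1-1/n)^n>K$.
Therefore $s=1$ and $Z(\x)\le K$.

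\paragraph{Step 3: The truncated likelihood ratio.}
In this remaining case, let $\mathrm{LR}'$ be the sum of $\xi_F$ over the distinct sets $F$ that are disjoint unions of at most $k$ listed cycles.
There are at most $(N+1)^k$ such sets.
Every other even edge set decomposes into cycles that either number more than $k$ or include an unlisted one.
By orthogonality,
\[
\Exp_\Q(\mathrm{LR}-\mathrm{LR}')^2\le\sum_{j>k}K^j/j!+\eta e^K\le\epsilon^2 .
\]
Use the test $\mathrm{LR}'>1$.
Where it differs from the optimal test $\mathrm{LR}>1$, we have $|\mathrm{LR}-1|\le|\mathrm{LR}-\mathrm{LR}'|$.
Its error is thus at most $\err^*+\Exp_\Q|\mathrm{LR}-\mathrm{LR}'|\le\err^*+\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:angle}}

\begin{proof}
Keep each edge with probability $x=(1-2p)^2$.
Let $\pi_{uv}$ be the probability that $u$ and $v$ are connected, and $c_u$ the probability that $u$ lies on a kept cycle.
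By Theorem~\ref{thm:structure}(c), $\sum_uc_u\lesssim_K\log n$.

Fix $u\ne v$ and condition on the edges not incident to $u$.
Suppose $u$ has $k$ neighbors in the resulting cluster of $v$, and put $\beta=1-(1-x)^{\lfloor k/2\rfloor}$.
Then $u$ joins this cluster with probability at most $x+2\beta$.
With probability at least $\beta^2$ it joins by two edges, and then it lies on a cycle.
Thus $\pi_{uv}\le x+2\sqrt{c_u}$, and
\[
n^{-2}\sum_{u,v}\pi_{uv}\le x+O_K\big(\sqrt{\log n/n}\big).
\]
Let $\mathbf Y=\Exp[\yt(\yt)^\top\mid\A]$, and normalize $\yh$ to unit length. By Lemma~\ref{lem:ab},
\[
\Exp\cos^2\theta(\yh,\yt)=\frac1n\Exp\,\yh^\top\mathbf Y\yh
\le\frac1n\sqrt{\Exp\|\mathbf Y\|_{\rm F}^2}
\le\Big(n^{-2}\sum_{u,v}\pi_{uv}\Big)^{1/2},
\]
which gives the claim.
\end{proof}

\end{document}
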